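\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bdel}{b_{\mathrm{del}}}
\newcommand{\ball}{b_{\mathrm{all}}}

\title{When Negative Weights Cannot Help:\\ Delaunay Matching and Lattice Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under bounded curvature, Delaunay Matching has the smallest worst-case bias among matching estimators with nonnegative weights.
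For which treated samples does it remain optimal when every estimator may compete?
And should a researcher who chooses the sample aim for one of them?
First, I prove that on every lattice, in every dimension, Delaunay Matching is exactly minimax at every target.
Second, I prove a converse: among designs that extend over the whole covariate space, only lattices have this property in every covariate metric.
For a fixed metric in the plane there is exactly one further family.
The first result also implies that in high dimension every lattice, whatever the estimator, needs exponentially more treated units than a clustered design with the same bias guarantee.
\end{abstract}

\section{Introduction}

Matching and synthetic control estimators usually require their weights to be nonnegative.
The requirement prevents extrapolation, and whether to give it up in exchange for lower bias is a recurring question \citep[e.g.][]{DI16,BFR21}.
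\citet{Opo26} identifies the best rule that respects it.
In his setting a researcher knows the mean outcome under the status quo, observes a few treated units (the donors), and knows that the mean treated outcome (the causal law) has a bounded Hessian.
Among convex weights that reproduce the covariates of a target, worst-case bias is smallest for the barycentric weights of the Delaunay simplex around it.
This is the Delaunay Matching Estimator (DME).

For which configurations of donors is DME optimal among \emph{all} estimators?
And are those the configurations one should collect?

To see the difficulty, recall that the worst causal law for convex weights is a paraboloid.
An unrestricted estimator can detect a paraboloid from the other donors and correct for it.
DME is unbeatable only if the paraboloid can be hidden.
There must be a causal law that has maximal curvature in every direction on the target's simplex and then bends back, within the same curvature bound, to vanish at every other donor.

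My first result is that such a law exists whenever the donors form a lattice.
The lattice can have any dimension and any shape, and the law is given by one formula.
Negative weights, higher-order corrections and nonlinear methods therefore do not reduce worst-case bias at any target.
The result applies to finite samples: it suffices that the donors lie on a lattice and include the vertices of the lattice's Delaunay cell around the target.

My second result is that this property characterizes lattices.
The Delaunay triangulation depends on how distances between covariates are measured, while a linear image of a lattice is again a lattice.
So on a lattice DME is minimax in every metric.
I show that no other design extending over the whole covariate space has this property.
Even in a single metric, a design in general position must be periodic.
In the plane I give the complete list for a single metric: lattices, and rectangular grids from which every second point of every second row has been removed.

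Finally, I turn to collection.
Since no estimator improves on DME on a lattice, the best lattice is the one that gives the thinnest covering by balls.
From six covariates on, it is beaten by a design that places donors in small clusters and uses negative weights, and the saving grows exponentially with the dimension.

\paragraph{Related Literature.}
The closest paper is \citet{Opo26}, which builds on \citet{Raj94} and \citet{Wal98}; the estimator also arises as a limit of the penalized synthetic control of \citet{AL21}.
These papers compare triangulations or convex weights.
For Lipschitz causal laws, \citet{AK21} show that one-neighbor matching is optimal among linear estimators when the Lipschitz constant is large, with no regularity required of the design.
Under a Hessian bound, \citet{IW19} compute minimax linear weights numerically.
The results here determine designs on which the unrestricted bias problem has a matching solution.

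Minimizing worst-case bias is a problem of optimal recovery.
In one dimension it is solved by perfect splines \citep{MRW76}.
For equally spaced points the extremal function is Euler's quadratic spline, and adding such splines over coordinates handles rectangular grids.
\citet{Kil96} shows that linear interpolation is pointwise optimal when the design is a single simplex.
\citet{BBS10} and \citet{Bor22} treat data that include gradients, and the latter constructs a multivariate analogue of Euler's spline that vanishes with its gradient at the vertices of a simplex.
My construction starts from a function of that kind, supplied by the extension theorem of \citet{Wel73} in the form given by \citet{ALM18}.
Used directly, such a function yields only half of the required bound at the center of a cell.
The new step is a differencing identity that recovers the other half.
To my knowledge, neither optimality on arbitrary lattices nor any converse was known.

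The converse draws on the local theory of crystals.
\citet{DM15} and \citet{Dol16} prove that a Delone set is periodic if it is centrally symmetric about each of its points up to twice its covering radius.
Minimaxity supplies symmetry only along Delaunay edges, and I adapt their induction to this weaker hypothesis.

Section~\ref{sec:problem} sets up the problem.
Section~\ref{sec:lattice} treats lattices, Section~\ref{sec:converse} the converse, and Section~\ref{sec:collection} collection.
Section~\ref{sec:conclusions} concludes, and Appendix~\ref{sec:proofs} contains all proofs.

\section{The Unrestricted Decision Problem}\label{sec:problem}

\paragraph{Estimand.}
I use the model of \citet{Opo26} with covariate space $\R^d$.
The estimand is $\tau(x)=\mu_1(x)-\mu_0(x)$, where $\mu_j(x)=\E_P[Y_i(j)\mid X_i=x,D_i=0]$.

\begin{assumption}[Causal law and sampling]\label{ass:model}
The function $\mu_0$ is known, and the researcher observes an i.i.d.\ sample of $n$ treated units with covariates $\mathbf X^n$.
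Moreover, $Y_i(1)=f(X_i)+U_i$, where $\E_P[U_i\mid X_i,D_i]=0$ and
\[
f\in\mathcal F_c:=\{f\in C^2(\R^d):\ \|\nabla^2f(x)\|_{\mathrm{op}}\le c\text{ for all }x\}.
\]
\end{assumption}

Let $\mathcal P_c$ be the set of distributions allowed by Assumption~\ref{ass:model}.

\paragraph{Designs.}
A \emph{design} is a set $S\subset\R^d$ of donor locations, of one of two kinds.
A \emph{finite design} is a finite set not contained in a hyperplane.
An \emph{extended design}, or Delone set, has pairwise distances bounded away from zero and a finite covering radius $r(S):=\sup_x\dist(x,S)$.
Extended designs describe a large sample away from its boundary.
A \emph{lattice} is a set $x_0+A\Z^d$ with $A$ invertible.

An open ball $B=B(a,R)$ is \emph{empty} if it contains no donor.
If $B$ is empty and $\conv(S\cap\partial B)$ has dimension $d$, this polytope is a Delaunay \emph{cell} with center $a$.
The cells tile $\conv(S)$, and their one-dimensional faces are the \emph{edges}.
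The design is in \emph{general position} if every cell is a simplex.
Otherwise DME uses any triangulation of the cells.

By \citet[Proposition 1 and Theorem 1]{Opo26}, the worst-case bias of DME is
\begin{equation}\label{eq:bdel}
\bdel(S,x):=\frac c2\min\Big\{\sum_{s\in S}\lambda_s\|s-x\|^2:\ \lambda_s\ge0,\ \sum_s\lambda_s=1,\ \sum_s\lambda_ss=x\Big\},
\end{equation}
where $\lambda$ has finite support.
The sum equals $\sum_s\lambda_s\|s-a\|^2-\|x-a\|^2$ for every $a$.
Hence
\begin{equation}\label{eq:power}
\bdel(S,x)=\frac c2\big(R^2-\|x-a\|^2\big)
\quad\text{if $B=B(a,R)$ is empty and $x\in\conv(S\cap\partial B)$.}
\end{equation}

\paragraph{Decision Problem.}
Now let the researcher use any estimator $\hat\tau(x)$ computed from the sample and $\mu_0$.
Let $\G$ be the set of $C^1$ functions on $\R^d$ with $1$-Lipschitz gradient, and let $\G(S)$ consist of those that vanish on $S$.
Define
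\begin{equation}\label{eq:ball}
\ball(S,x):=c\max_{f\in\G(S)}f(x).
\end{equation}
The next statement is Smolyak's lemma \citep[see][]{Bak71} in the present model.

\begin{proposition}[Minimax bias]\label{prop:value}
The maximum in \eqref{eq:ball} is attained, and $\ball\le\bdel$ on $\conv(S)$.
Under Assumption~\ref{ass:model}, if the values in $\mathbf X^n$ form the finite design $S$, then
\[
\min_{\hat\tau}\sup_{P\in\mathcal P_c}\big|\E[\hat\tau(x)-\tau(x)\mid\mathbf X^n]\big|=\ball(S,x),
\]
and the minimum is attained by a linear estimator with possibly negative weights.
For an extended design, $\ball(S,x)=\lim_{t\to\infty}\ball(S\cap B(0,t),x)$.
\end{proposition}

\begin{definition}[Tight design]
A design is \emph{tight at $x$} if $\ball(S,x)=\bdel(S,x)$, and \emph{tight} if this holds at every $x\in\conv(S)$.
It is \emph{tight in every metric} if $AS$ is tight for every invertible matrix $A$.
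\end{definition}

Passing from $S$ to $AS$ amounts to using the norm $\|Ax\|$ both in the curvature bound and in the triangulation.
Tightness does not depend on $c$, and it can fail with three donors.

\begin{example}[Unequal spacing]
Let $S=\{-1/8,0,1\}$ and $x=1/2$.
DME has worst-case bias $c/8$.
The weights $w=(-4/3,\,2,\,1/3)$ also sum to one and reproduce $x$.
Their bias is $\int Kf''$ with $K(t)=\sum_sw_s(s-t)_+-(x-t)_+$, and $\int|K|=3/32$.
One negative weight removes a quarter of the worst-case bias.
\end{example}

\section{Minimaxity on Lattices}\label{sec:lattice}

This section shows that nothing of this kind can happen on a lattice.

\begin{theorem}[Lattices are tight]\label{thm:lattice}
Let $S$ be a design contained in a lattice $\Lambda\subset\R^d$, and let $B=B(a,R)$ contain no point of $\Lambda$.
Then
\[
\ball(S,x)=\bdel(S,x)=\frac c2\big(R^2-\|x-a\|^2\big)\qquad\text{for all }x\in\conv(S\cap\partial B).
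\]
In particular, every lattice is tight in every metric.
\end{theorem}

\paragraph{Proof Sketch.}
Place the origin on the lattice and let $c=1$.
Let $W$ be the largest function in $\G$ that vanishes on $\Lambda$ together with its gradient.
It is periodic, it is small near the origin, and it is at least $R^2/4$ at $a$.
The least favorable causal law is
\begin{equation}\label{eq:law}
f(y)=2W\Big(\frac{a+y}2\Big)-2W\Big(\frac{a-y}2\Big).
\end{equation}
The two arguments differ by $y$, so periodicity makes $f$ vanish on the lattice.
Each term uses half of the allowed curvature.
At $y=a$ the first term is at least $R^2/2$ and the second is zero, and the same comparison shows that $f$ dominates the paraboloid in \eqref{eq:power}.
The data cannot distinguish $f$ from $-f$.

\medskip
Causal laws can be restricted to subsets, so the theorem remains valid on any convex covariate space that contains the design.
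For a sample $S=\Lambda\cap K$, it applies at every target whose distance from the complement of $K$ exceeds $2r(\Lambda)$.
For some designs it applies up to the boundary.

\begin{example}[Covariates that are shares]
Suppose the covariates are $d+1$ shares summing to one, and one unit is treated at every profile whose shares are multiples of $1/m$.
This is the simplex-lattice design of \citet{Sch58}.
The simplex of profiles is tiled by sections of cubes of side $1/m$.
The vertices of these sections are donors, and their circumballs contain no lattice point.
DME is therefore minimax among all estimators at every profile.
\end{example}

Theorem~\ref{thm:lattice} cannot in general be obtained by splitting the curvature among one-dimensional Euler splines.
That would require $R^2-\|x-a\|^2$ to be a positive combination of terms $\ell(1-\ell)$, with $\ell$ affine and integer-valued on $\Lambda$.
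Each term would then vanish at all vertices of the cell.
For the lattice $E_6$, however, the circumsphere is the only quadric through the $27$ vertices of a cell \citep[Chapter 16]{DL97}.

\section{Characterization of Tight Designs}\label{sec:converse}

This section proves the converse.
The starting point is local and holds for finite and extended designs alike.
The \emph{Voronoi region} of a donor $u$ is the set of points for which $u$ is a nearest donor.

\begin{proposition}[Local symmetry]\label{prop:local}
Let $S$ be a design.
\begin{enumerate}
\item[(i)] If $S$ is tight at one interior point of a cell, it is tight on the whole cell.
\item[(ii)] Let $u$ be a donor in the interior of $\conv(S)$, and suppose $S$ is tight on every cell containing $u$.
Then the Voronoi region of $u$ is symmetric about $u$.
In particular, $2u-v\in S$ for every edge $[u,v]$.
\item[(iii)] If $S$ is tight on a cell having $u,v,w$ among its vertices, and $2u-v\in S$, then $(v-u)\cdot(w-u)\ge0$.
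\end{enumerate}
\end{proposition}

\begin{example}[Random recruitment]
If donors are drawn from a density, then almost surely none is the midpoint of two others.
By (i) and (ii), every interior donor belongs to a cell throughout whose interior negative weights strictly improve on DME.
\end{example}

In an extended design these local constraints propagate.

\begin{theorem}[Only lattices are tight in every metric]\label{thm:converse}
Let $S\subset\R^d$ be an extended design.
\begin{enumerate}
\item[(i)] Suppose $S$ is tight, and either $S$ is in general position or $d=2$.
Then $S$ is symmetric about each of its points.
After a translation, $S$ is a union of cosets of $2\Lambda$ in a lattice $\Lambda\ni0$, of which there are $2^d$.
\item[(ii)] $S$ is tight in every metric if and only if $S$ is a lattice.
\item[(iii)] If $d=2$, then $S$ is tight if and only if it is a lattice or a translate of $\Lambda\setminus2\Lambda$, where $\Lambda$ is generated by two orthogonal vectors.
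\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.}
Proposition~\ref{prop:local} allows a donor to be reflected through any neighbor.
A reflection through a more distant donor can be composed from four shorter ones, and induction gives (i).
A set that is symmetric about each of its points and is not a lattice has a planar section equal to a lattice with one point in four removed.
In a suitable metric the donors around a missing point form a regular hexagon with an empty circumball.
Its angles of $120^\circ$ contradict Proposition~\ref{prop:local}(iii).

\medskip
The second family in (iii) has analogues in all higher dimensions, so one metric is not enough in (ii) for any $d\ge2$.

\begin{proposition}[Punctured grids]\label{prop:punctured}
Let $d\ge2$, let $A$ be a positive diagonal matrix, and let $T\subset\{0,1\}^d$ be any set of vectors with even coordinate sum.
Then $A\big(\Z^d\setminus(T+2\Z^d)\big)$ is tight.
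\end{proposition}

There are $2^{2^{d-1}}$ choices of $T$, and only two of them give lattices.

\section{Consequences for Collection}\label{sec:collection}

This section asks how many units must be treated to keep worst-case bias at most $\beta$ at every target.
The density of an extended design is $\limsup_{t\to\infty}\#(S\cap B(0,t))/\operatorname{vol}B(0,t)$.

\begin{definition}[Required density]
Let $\nu_{\mathrm{del}}$ be the infimum of the densities of extended designs with $\sup_x\bdel\le\beta$.
Let $\nu_{\mathrm{all}}$ be the infimum over extended designs with $\sup_x\ball\le\beta$, and $\nu_{\mathrm{lat}}$ the infimum over lattices with $\sup_x\ball\le\beta$.
\end{definition}

\begin{theorem}[The cost of a lattice plan]\label{thm:collection}
Every lattice satisfies $\sup_x\ball(\Lambda,x)=\frac c2r(\Lambda)^2$.
Moreover, $\nu_{\mathrm{del}}\le\nu_{\mathrm{lat}}$ and
\[
2^{-d/2}\,\nu_{\mathrm{del}}\ \le\ \nu_{\mathrm{all}}\ \le\ (d+1)\,2^{-d/2}\,\nu_{\mathrm{del}}.
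\]
In particular, $\nu_{\mathrm{all}}<\nu_{\mathrm{lat}}$ for all $d\ge6$.
\end{theorem}

The first statement identifies the choice of a lattice with the classical lattice covering problem, even when the estimator is unrestricted.

The upper bound replaces each donor by a cluster of $d+1$ nearby donors, which approximately reveals the gradient.
It rests on the known fact that gradient data reduce the constant $1/2$ to $1/4$ \citep{BBS10,Bor22}.
What Theorem~\ref{thm:lattice} adds is that no estimator can extract any part of this gain from a lattice.
The clustered plan needs at most $7/8$ of the units of the best lattice plan when $d=6$, $11/32$ when $d=10$, and about two percent when $d=20$, in the limit of small clusters.
This comparison concerns bias only.
Small clusters require large weights, so the gain is relevant when the mean outcome at each donor location is measured precisely.

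\section{Conclusions}\label{sec:conclusions}

On a lattice, requiring nonnegative weights costs nothing in worst-case bias, whatever the target, dimension or metric.
No other extended design has this property.
For one fixed metric the classification here is complete in dimensions one and two.
In higher dimensions I have shown that tight designs in general position are periodic, but I have not listed them.
It would also be useful to close the factor $d+1$ in Theorem~\ref{thm:collection} and to determine how much of the gain from clustering survives under mean squared error.

\appendix
\section{Proofs}\label{sec:proofs}

By scaling, take $c=1$.
Every $f\in\G$ satisfies
\begin{equation}\label{eq:taylor}
|f(y)-f(x)-\nabla f(x)\cdot(y-x)|\le\tfrac12\|y-x\|^2,
\end{equation}
and $f+\frac12\|\cdot\|^2$ is convex.
I use two standard facts about Delaunay cells.
First, donors on the boundary of one empty ball are vertices of a common cell.
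Second, the Voronoi region of a donor $u$ in the interior of $\conv(S)$ is a polytope.
Its vertices are the centers of the cells containing $u$, and its facets correspond to the edges $[u,v]$ and lie in their bisectors.
A center lies on a facet exactly when the corresponding cell contains the corresponding edge.

\begin{proof}[Proof of Proposition~\ref{prop:value}]
The design contains $d+1$ affinely independent points.
By \eqref{eq:taylor}, the gradients of the functions in $\G(S)$ are uniformly bounded at one of them.
The Arzel\`a--Ascoli theorem then shows that the maximum is attained.
Applied to maximizers for $S\cap B(0,t)$, it also gives the statement about limits.
If $\lambda$ is feasible in \eqref{eq:bdel} and $f\in\G(S)$, averaging \eqref{eq:taylor} over $y=s$ gives $f(x)\le\frac12\sum_s\lambda_s\|s-x\|^2$.
Thus $\ball\le\bdel$.

Now let $S$ be finite and $f\in\G(S)$.
Its mollifications $f_\eta$ belong to $\mathcal F_1$ and converge to $f$ pointwise as $\eta\to0$.
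Fix smooth compactly supported functions $\phi_s$, equal to one at $s$ and to zero at the other donors.
Then $f_\eta-\sum_sf_\eta(s)\phi_s$ vanishes on $S$ and has Hessian norm at most $1+o(1)$.
Rescaling gives $g_\eta\in\mathcal F_1$ that vanishes on $S$, with $g_\eta(x)\to f(x)$.
Take two distributions that differ only in having causal laws $g_\eta$ and $-g_\eta$.
Given $\mathbf X^n$, they generate the same distribution of data, and their values of $\tau(x)$ differ by $2g_\eta(x)$.
Every estimator therefore has worst-case bias at least $f(x)$.

For attainment, the case $x\in S$ is immediate.
Otherwise let $b=\ball(S,x)$.
The set $\{(f(x),f|_S):f\in\G\}$ is convex and symmetric, has the origin in its interior, and has $(b,0)$ on its boundary.
A supporting functional at $(b,0)$ takes a positive value there, so its first coefficient can be normalized to one.
This gives weights $w$ with $|f(x)-\sum_sw_sf(s)|\le b$ for all $f\in\G$.
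Applying them to one outcome per location and subtracting $\mu_0(x)$ gives the estimator.
\end{proof}

The following lemma is used for Theorems~\ref{thm:lattice} and~\ref{thm:collection}.

\begin{lemma}\label{lem:W}
For every design $S$ there is $W\in\G(S)$ such that, for every empty ball $B(a,R)$ and every $y$,
\begin{equation}\label{eq:W}
\tfrac14R^2-\tfrac12\|y-a\|^2\ \le\ W(y)\ \le\ \tfrac12\dist(y,S)^2,
\end{equation}
and such that $W(y+z)=W(y)$ whenever $S+z=S$.
\end{lemma}

\begin{proof}
Let $g(y)=\frac12\dist(y,S)^2+\frac12\|y\|^2$, let $\check g$ be its largest convex minorant, and put $W=\check g-\frac12\|\cdot\|^2$.
Theorem 3.4 of \citet{ALM18}, applied with constant $M=1$ to zero values and zero gradients on $S$, states that this function is $C^1$, has a $1$-Lipschitz gradient, and vanishes on $S$ together with its gradient.
For these data its hypothesis reads $0\le\frac14\|s-s'\|^2$ for $s,s'\in S$.

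The upper bound in \eqref{eq:W} is $\check g\le g$.
For every donor $s$,
\[
\tfrac12\|y-s\|^2+\tfrac12\|y-a\|^2\ge\tfrac14\|s-a\|^2\ge\tfrac14R^2.
\]
Hence $y\mapsto\frac14R^2-\frac12\|y-a\|^2+\frac12\|y\|^2$ lies below $g$.
This function is affine, so it lies below $\check g$, which is the lower bound.
If $S+z=S$, then $g(y+z)=g(y)+z\cdot y+\frac12\|z\|^2$.
Taking the largest convex minorant commutes with translations and with adding affine functions.
So $\check g$ satisfies the same identity, and $W(y+z)=W(y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Translate so that $0\in\Lambda$.
Let $W$ be the function of Lemma~\ref{lem:W} for the design $\Lambda$, and define $f$ by \eqref{eq:law}.
Then
\[
\nabla f(y)=\nabla W\Big(\frac{a+y}2\Big)+\nabla W\Big(\frac{a-y}2\Big)
\]
is a sum of two $\frac12$-Lipschitz maps, so $f\in\G$.
If $y\in\Lambda$, the two arguments differ by a period of $W$, so $f(y)=0$.
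Thus $f\in\G(S)$.
By \eqref{eq:W} and $0\in\Lambda$,
\[
W\Big(\frac{a+x}2\Big)\ge\frac{R^2}4-\frac{\|x-a\|^2}8,
\qquad
W\Big(\frac{a-x}2\Big)\le\frac{\|x-a\|^2}8.
\]
Therefore $\ball(S,x)\ge f(x)\ge\frac12(R^2-\|x-a\|^2)$.
For $x\in\conv(S\cap\partial B)$, the last expression is $\bdel(S,x)$ by \eqref{eq:power}, and Proposition~\ref{prop:value} gives the reverse inequality.
Finally, the cells of a lattice cover $\R^d$, and $A\Lambda$ is a lattice for every invertible $A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
(i) Let $\sigma$ be a cell with circumball $B(a,R)$, and let $p(y)=\frac12(R^2-\|y-a\|^2)$.
If $S$ is tight at an interior point $x$ of $\sigma$, some $f\in\G(S)$ has $f(x)=p(x)$.
The function $f-p$ is convex and vanishes at the vertices of $\sigma$, so it is nonpositive on $\sigma$.
It also vanishes at an interior point, so it vanishes on all of $\sigma$.
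This proves (i).
By continuity of the gradient,
\begin{equation}\label{eq:forced}
\nabla f(v)=a-v\qquad\text{at every vertex $v$ of $\sigma$.}
\end{equation}

(ii) Translate so that $u=0$.
Its Voronoi region is $V=\{y:\ y\cdot s\le\frac12\|s\|^2\text{ for all }s\in S\}$.
Let $a$ be a vertex of $V$, and take $f$ as above for the cell with center $a$.
By \eqref{eq:taylor} and \eqref{eq:forced},
\begin{equation}\label{eq:upper}
f(y)\le a\cdot y+\tfrac12\|y\|^2\qquad\text{for all }y.
\end{equation}
Evaluating at the donors gives $-a\in V$.
Hence $-V\subset V$, and so $V=-V$.
If $[0,v]$ is an edge, $V$ therefore has a facet in the bisector of $0$ and $-v$.
A bisector determines the second point, so $-v$ is a donor and $[0,-v]$ is an edge.
The symmetry of $V$ also gives the following fact, used below:
\begin{itemize}
\item[($*$)] if a cell containing $u$ has center $a$, there is a cell containing $u$ with center $2u-a$, whose edges at $u$ are the reflections through $u$ of those of the first cell.
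\end{itemize}

(iii) Again let $u=0$, and take $f$ and $a$ for the given cell.
Since $0,v,w$ are equidistant from $a$, we have $a\cdot v=\frac12\|v\|^2$ and $a\cdot w=\frac12\|w\|^2$.
As $-v\in S$, inequality \eqref{eq:upper} is an equality at $y=-v$.
Its two sides thus have the same gradient there, so $\nabla f(-v)=a-v$.
Apply \eqref{eq:taylor} at the point $w-v$, first from $-v$ and then from $w$:
\begin{align*}
f(w-v)&\ge(a-v)\cdot w-\tfrac12\|w\|^2=-v\cdot w,\\
f(w-v)&\le-(a-w)\cdot v+\tfrac12\|v\|^2=v\cdot w.
\end{align*}
Hence $v\cdot w\ge0$.
\end{proof}

Call an ordered pair of donors $(u,y)$ \emph{reflective} if $2u-y\in S$.

\begin{lemma}\label{lem:descent}
Let $S$ be an extended design.
Suppose $(u,y)$ is reflective whenever the open ball with diameter $[u,y]$ is empty.
Then every pair is reflective.
\end{lemma}

\begin{proof}
Let $\delta>0$ be a lower bound on the distances between distinct donors.
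Suppose there are nonreflective pairs, and let $\rho$ be the infimum of their lengths.
Choose a donor $u$ that starts a nonreflective pair of squared length less than $\rho^2+\delta^2$, and translate so that $u=0$.
Let $y$ be a donor of least norm such that $-y\notin S$.
Then $\|y\|^2<\rho^2+\delta^2$.

By hypothesis, the open ball with diameter $[0,y]$ contains a donor $v$.
Thus $v\ne0$ and
\[
\|2v-y\|<\|y\|,\qquad\|v\|^2+\|y-v\|^2<\|y\|^2.
\]
The second inequality gives $\|y-v\|<\rho$, so $(v,y)$ is reflective and $y':=2v-y\in S$.
Both $v$ and $y'$ are shorter than $y$, so $-v$ and $-y'$ are donors.
The pair $(-v,-y')$ has length $\|y-v\|<\rho$ and is reflective.
Hence $-y=-2v+y'\in S$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
\emph{Part (i).}
If the open ball with diameter $[u,y]$ is empty, then $u$ and $y$ are vertices of a common cell.
By Lemma~\ref{lem:descent}, symmetry follows once any two vertices of a cell are shown to form a reflective pair.
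In general position they span an edge, and Proposition~\ref{prop:local}(ii) applies.

Let $d=2$.
By Proposition~\ref{prop:local}(ii) and (iii), no cell has an obtuse angle, so every cell is a triangle or a rectangle.
It remains to treat the diagonal of a rectangle.
Let its vertices be $0,v,w,v+w$, with $v\cdot w=0$; we need $-v-w\in S$.
By $(*)$ there is a cell with center $-(v+w)/2$ and edges $[0,-v]$ and $[0,-w]$.
If it is a rectangle, we are done.
Otherwise it is the triangle with vertices $0,-v,-w$.
Apply $(*)$ to this triangle at $-w$.
We obtain a cell with center $(v-3w)/2$, radius $\|v+w\|/2$, and edges $[-w,-2w]$ and $[-w,v-2w]$.
These edges meet at an acute angle, so the cell is a triangle.
But $v-w=2v-(v+w)$ is a donor, because $[v,v+w]$ is an edge, and it is a fourth point on the circumcircle of that triangle.
This is a contradiction.

Thus $S$ is symmetric about each donor.
Translate so that $0\in S$, and let $\Lambda$ be the additive group generated by $S$.
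Composing the reflections through $0$ and $s$ shows that $S+2s=S$ for all $s\in S$.
Hence $S+2\Lambda=S$.
In particular $2\Lambda\subset S$, so $\Lambda$ is discrete.
It spans $\R^d$, so it is a lattice, and $S$ is a union of cosets of $2\Lambda$ in $\Lambda$.

\medskip
\emph{Part (ii).}
One direction is Theorem~\ref{thm:lattice}.
Suppose $S$ is tight in every metric.
I first find a metric in which $S$ is in general position.
Let $s_0,\dots,s_k$ be a minimal affinely dependent set of donors.
Then $k\ge2$, and there are nonzero numbers $\gamma_i$ with $\sum_i\gamma_i=0$ and $\sum_i\gamma_is_i=0$.
If these points lie on a sphere for the inner product with matrix $Q$, then
\begin{equation}\label{eq:circuit}
\sum_i\gamma_i\,s_i^\top Qs_i=0.
\end{equation}
This linear condition on the symmetric matrix $Q$ is nontrivial.
Indeed, choose affine functions $\ell_1,\ell_2$ with $\ell_j(s_i)=\mathbf 1\{i=j\}$ for $1\le i\le k$.
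Then $\ell_j(s_0)=-\gamma_j/\gamma_0$, so
\[
\sum_i\gamma_i\,\ell_1(s_i)\ell_2(s_i)=\gamma_1\gamma_2/\gamma_0\ne0,
\]
and the quadratic part of $\ell_1\ell_2$ violates \eqref{eq:circuit}.
There are countably many such sets of donors, so some positive definite $Q$ satisfies none of the conditions \eqref{eq:circuit}.
In that metric every cell is a simplex.
The conclusion of part (i) follows, and it does not depend on the metric.
Take $0\in S$ and $\Lambda$ as there.

Suppose $S\ne\Lambda$.
Since $S=-S$, there are $v,w\in S$ with $z:=v+w\notin S$.
Let $H$ be the span of $v$ and $w$, and let $\Gamma\subset\Lambda$ be the group generated by $S\cap H$.
The set $S\cap H$ is a union of cosets of $2\Gamma$.
These cosets include zero and generate $\Gamma/2\Gamma$, but omit $z+2\Gamma$.
This is impossible in rank one.
In rank two it forces
\[
S\cap H=\Gamma\setminus(z+2\Gamma).
\]

Let $g_1,g_2$ be a basis of $\Gamma$.
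Give $H$ the inner product in which $g_1$, $g_2$ and $g_1-g_2$ have length one.
Every nonzero vector of $\Gamma$ then has length at least one.
Because $H$ is spanned by vectors of $\Lambda$, the image of $\Lambda$ in $\R^d/H$ is discrete.
Extend the inner product by making a complement of $H$ orthogonal to $H$ and stretching it until all points of $\Lambda\setminus H$ are at distance greater than one from $H$.
In this metric $B(z,1)$ is empty, and its boundary contains the donors $z+g_1$, $z+g_2$ and $z+g_1-g_2$.
They are vertices of a common cell, and every pair of donors is reflective.
Proposition~\ref{prop:local}(iii), applied at $z+g_1$, gives $(g_2-g_1)\cdot(-g_2)\ge0$.
This product equals $-\frac12$, a contradiction.

\medskip
\emph{Part (iii).}
Sufficiency follows from Theorem~\ref{thm:lattice} and from Proposition~\ref{prop:punctured} with $T=\{0\}$, whose proof below does not use the present theorem.
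Conversely, let $S$ be tight.
By part (i), it consists of cosets that include zero and generate $\Lambda/2\Lambda$, hence of three or four cosets.
With four it is a lattice.
With three, translate so that $S=\Lambda\setminus2\Lambda$.

Choose a reduced basis, so that $0\le2g_1\cdot g_2\le\|g_1\|^2\le\|g_2\|^2$, and suppose $g_1\cdot g_2>0$.
The triangle $\Delta=\conv(0,g_1,g_2)$ is then acute, and the cells of $\Lambda$ are the lattice translates of $\pm\Delta$.
The six triangles at the origin form a convex hexagon with vertices $\pm g_1,\pm g_2,\pm(g_1-g_2)$.
Each of its angles is the sum of two angles of $\Delta$, and so is obtuse.
The triangle on the outer side of each of its sides has no vertex in $2\Lambda$, and is therefore a cell of $S$.
Hence the hexagon is a union of cells of $S$.
It has no donor in its interior, so these cells are cut out by noncrossing diagonals.
Any such family of diagonals misses some vertex.
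The cell at that vertex has an obtuse angle, contradicting Proposition~\ref{prop:local}(iii).
So $g_1\cdot g_2=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:punctured}]
Let $S$ be the design, write $A=\operatorname{diag}(t_1,\dots,t_d)$ with $t_1$ smallest, and write the target as $x=A\xi$.
Call an integer vector even or odd according to its coordinate sum.
No odd vector is deleted.
Fix a unit cube of $\Z^d$ containing $\xi$.
The convex hull of its odd vertices consists of the points of the cube at $\ell_1$-distance at least one from every even vertex \citep{Jer75}.
So either $\xi$ lies in that hull, or it lies in the simplex spanned by an even vertex $z$ and the $d$ odd vertices adjacent to $z$.
In the first case, and in the second if $z$ is not deleted, $x$ is a convex combination of donors that are vertices of one box of $A\Z^d$.
The open circumball of the box contains no point of $A\Z^d$, and Theorem~\ref{thm:lattice} applies.

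Suppose $z$ is deleted.
Translate so that $z=0$, and change the signs of coordinates so that $\xi\ge0$.
Then $A^{-1}S$ is contained in $\Z^d\setminus2\Z^d$ and contains all the unit vectors $\pm e_j$.
Moreover, $\xi\in\Sigma:=\conv(-e_1,e_1,e_2,\dots,e_d)$.
Let $\varphi$ be Euler's spline, defined by $\varphi(s)=1-s^2$ on $[-1,1]$ and $\varphi(s+2)=-\varphi(s)$.
It has a $2$-Lipschitz derivative and vanishes at the odd integers.
With $\epsilon$ uniform on $\{-1,1\}^d$, define
\[
f(A\zeta)=\frac{t_1^2}2\,\E\,\varphi(\epsilon\cdot\zeta)+\frac18\sum_{j\ge2}(t_j^2-t_1^2)\,\varphi(2\zeta_j-1).
\]
Along any line with direction $h$, the second derivative of the right side is almost everywhere bounded in absolute value by
\[
t_1^2\,\E(\epsilon\cdot h)^2+\sum_{j\ge2}(t_j^2-t_1^2)h_j^2=\|Ah\|^2.
\]
Hence $f\in\G$.
For $\zeta\in\Z^d$ the sum over $j$ vanishes.
If in addition some $\zeta_k$ is odd, changing the sign of $\epsilon_k$ changes $\epsilon\cdot\zeta$ by $2$ modulo $4$, so the expectation vanishes too.
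Thus $f\in\G(S)$.

On $\Sigma$ we have $|\epsilon\cdot\zeta|\le1$, and $0\le\zeta_j\le1$ for $j\ge2$.
There,
\[
2f(A\zeta)=t_1^2\big(1-\|\zeta\|^2\big)+\sum_{j\ge2}(t_j^2-t_1^2)\,\zeta_j(1-\zeta_j),
\]
so $f+\frac12\|\cdot\|^2$ is affine on $A\Sigma$.
If $\lambda$ are the barycentric weights of $x$ in $A\Sigma$, it follows that $f(x)=\frac12\sum_s\lambda_s\|s-x\|^2\ge\bdel(S,x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collection}]
Let $S$ be an extended design and $r=r(S)$.
Every empty ball has radius at most $r$, and \eqref{eq:bdel} gives $\bdel(S,x)\ge\frac12\dist(x,S)^2$.
Together with \eqref{eq:power}, this gives the first statement below.
Lemma~\ref{lem:W} at $y=a$ gives the second:
\begin{equation}\label{eq:sup}
\sup_x\bdel(S,x)=\tfrac12r^2,\qquad\sup_x\ball(S,x)\ge\tfrac14r^2.
\end{equation}
The formula for lattices and the inequality $\nu_{\mathrm{del}}\le\nu_{\mathrm{lat}}$ now follow from Theorem~\ref{thm:lattice}.
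If $\sup_x\ball(S,x)\le\beta$, then by \eqref{eq:sup} the design $S/\sqrt2$ has $\sup_x\bdel\le\beta$.
Its density is $2^{d/2}$ times that of $S$, so $\nu_{\mathrm{del}}\le2^{d/2}\nu_{\mathrm{all}}$.

For the upper bound, let $S_\varepsilon=S+\{0,\varepsilon e_1,\dots,\varepsilon e_d\}$, which is an extended design for small $\varepsilon>0$.
Let $f\in\G(S_\varepsilon)$.
By \eqref{eq:taylor}, each partial derivative of $f$ at $s\in S$ is at most $\varepsilon/2$ in absolute value.
Let $\lambda$ attain \eqref{eq:bdel} for $S$ and $x$, so that $\sum_s\lambda_s\|s-x\|^2\le r^2$.
The midpoints $m_s=(x+s)/2$ have $\lambda$-average $x$.
Expanding first at $x$ and then at $s$ gives
\[
f(x)\le\sum_s\lambda_s\Big(f(m_s)+\tfrac18\|s-x\|^2\Big),
\qquad
f(m_s)\le\tfrac14\varepsilon\sqrt d\,\|s-x\|+\tfrac18\|s-x\|^2.
\]
Hence $\ball(S_\varepsilon,x)\le\frac14r^2+\frac14\varepsilon\sqrt d\,r$ for all $x$.

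Now suppose $\sup_x\bdel(S,x)\le\beta$, that is, $r^2\le2\beta$, and fix $0<t<\sqrt2$.
For small $\varepsilon$, the design $(tS)_\varepsilon$ has $\sup_x\ball\le\beta$, and its density is $(d+1)t^{-d}$ times that of $S$.
Letting $t\to\sqrt2$ proves the upper bound.
Finally, $0<\nu_{\mathrm{del}}<\infty$, since by \eqref{eq:sup} it is the infimum of the densities of coverings by balls of radius $\sqrt{2\beta}$.
As $d+1<2^{d/2}$ for $d\ge6$, the last claim follows.
\end{proof}

\end{document}
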